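\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Velocity Regulation for 3-D Nonholonomic Source Seeking Under Sensor and Attitude Noise: Necessity and Minimal Search Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a nonholonomic vehicle with bounded velocities that seeks a source in unbounded three-dimensional space without position or attitude measurement. Its only sensor reads the field in additive white noise, and its attitude undergoes isotropic rotational diffusion. Suppose that the field gradient is $O(r^{-1-\gamma})$ at distance $r$, with $\gamma>0$. We prove that, under every causal controller, a vehicle whose forward velocity has a positive lower bound escapes to infinity almost surely, and a vehicle whose sensor is at its center reaches a ball around the source only with probability $O(1/r)$. Conversely, with an offset sensor and a forward velocity that may tend to zero, a simple law converges almost surely to the source of every bounded, Lipschitz, strictly decreasing radial field. For positive fields with a power-law tail and a vehicle that may reverse, we also determine the minimal expected search time from a large distance over all causal controllers, including the leading constant. It is approached without steering, by a forward velocity essentially proportional to the reading.
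\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ource} seeking asks a vehicle to find the origin of a scalar signal from the values measured along its own path. The problem arises under water, under ground and at the microscale, where position information is unavailable. In these settings the signal is also weak far from the source, and the orientation of the vehicle is disturbed.

Many control schemes have been designed for this task. Zhang et al.~\cite{Zhang} tuned the forward velocity of a unicycle. Cochran et al.~\cite{Cochran} and Matveev et al.~\cite{Matveev} steered three-dimensional (3-D) vehicles of constant forward velocity. Ghods and Krstic~\cite{Ghods} regulated both velocities in the plane, and Lin et al.~\cite{Lin} carried this idea to 3-D. Their vehicle has a sensor at a distance $R$ from its center and a forward velocity that is affine in the filtered reading, and it converges locally to a small attractor in a quadratic field. Later work treated stochastic probing~\cite{Lin2}, rigid-body kinematics~\cite{Abdelgalil}, local extrema~\cite{Suttner} and unbiased convergence~\cite{Yilmaz}. Under sensor noise, Stankovi\'c and Stipanovi\'c~\cite{Stankovic} obtained almost sure convergence with vanishing gains, and Wang and Sitaldin~\cite{Wang} gave a high-probability guarantee for a planar robot.

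Each of these papers analyzes particular controllers, and in~\cite{Lin} velocity regulation is offered as a cure for overshoot. Two questions remain. Is velocity regulation necessary, or could better steering replace it? How much faster could a more elaborate controller find the source?

The closest work on such limits concerns chemotaxis under rotational diffusion. Strong et al.~\cite{Strong} optimized run-and-tumble strategies. Mattingly et al.~\cite{Mattingly} and Betancourt et al.~\cite{Betancourt} related the speed of ascent in a uniform gradient to the information rate. Novak and Friedrich~\cite{Novak} studied Bayesian gradient sensing, and Rode et al.~\cite{Rode} compared spatial with temporal sensing. Kromer et al.~\cite{Kromer} computed target-finding probabilities for specific 3-D agents. To our knowledge, neither the solvability of the global problem nor its optimal time has been determined over all causal controllers.

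We answer both questions for the vehicle of~\cite{Lin} with white sensor noise and isotropic white noise in the angular velocity.
\begin{enumerate}
\item If the gradient is $O(r^{-1-\gamma})$, then almost sure arrival from every initial pose requires both an arbitrarily small forward velocity and $R>0$. This holds at every positive noise level, even if the controller knows the field and the initial pose. It has no counterpart in the plane.
\item For bounded, Lipschitz, strictly decreasing radial fields these two features suffice. The center then converges to the source and the forward velocity tends to zero.
\item For positive fields with tail $Kr^{-\gamma}$, with $R>0$ and reversing allowed, the minimal expected time from a distant point $x_0$ is asymptotic to
\[
\frac{3(2\gamma+3)}{\gamma+1}\,\frac{\sigma^2}{R^2|\nabla f(x_0)|^2},
\]
where $f$ is the field and $\sigma^2$ the sensor noise intensity.
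\end{enumerate}
The first and third results are the main contribution. Their lower bounds come from one averaging inequality that holds for every controller and has no small parameter other than the inverse distance. Its proof combines the perturbed test function idea~\cite{Kushner} with the nonlinear filtering equation~\cite{FKK}. The second result uses vanishing gains, as in~\cite{Stankovic}.

Section~\ref{sec:problem} gives the model and two control schemes. Section~\ref{sec:closed} decides when the source can be found. Section~\ref{sec:time} selects the gain and determines the minimal time, and Section~\ref{sec:examples} gives examples. The longer calculations are in the appendices.

\section{Problem Description and Control Scheme}\label{sec:problem}

This section introduces the noisy vehicle and the class of controllers. It then presents the two speed laws used for the positive results.

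\subsection{Problem Description}

Let $x\in\mathbb R^3$ be the position of the vehicle center relative to the source, $Q\in SO(3)$ its attitude and $h=Qe_1$ its heading. The sensor is at $x+Rh$, with $R\ge0$. Write $[a]b=a\times b$. In It\^o form the model is
\begin{align}
dx&=v\,h\,dt,\label{eq:x}\\
dQ&=Q[\psi]\,dt+\sqrt\kappa\,[dB]\,Q-\kappa Q\,dt,\label{eq:Q}\\
dY&=J\,dt+\sigma\,dW,\qquad J=f(x+Rh).\label{eq:Y}
\end{align}
Here $v$ is the forward velocity, $\psi$ is the commanded angular velocity in body axes, and $Y$ is the integrated reading. The pair $(B,W)$ is a standard Brownian motion in $\mathbb R^3\times\mathbb R$ for a filtration $\cF_t$, and $\kappa,\sigma>0$. The last two terms in (\ref{eq:Q}) represent isotropic white noise added to the angular velocity. Without noise this is the vehicle of~\cite{Lin}, with body rates in place of Euler-angle rates and with roll allowed.

A controller is \emph{admissible} if $|v|\le V$, $|\psi|\le\Omega$, and $(v,\psi)$ is progressively measurable for the filtration $\cY_t$ generated by $\cF_0$ and the readings up to time $t$. It may be randomized, have unlimited memory, and depend on $f$ and on the initial pose $(x_0,Q_0)$. We fix a target radius $r_*>0$ and put
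\[
\tau=\inf\{t:|x_t|\le r_*\}.
\]
Each result uses some of the following assumptions, in which $\gamma>0$.

\begin{assumption}\label{a1}
$f\in C^1(\mathbb R^3)$ and $|\nabla f(x)|\le K_1(1+|x|)^{-1-\gamma}$ for some $K_1$.
\end{assumption}
\begin{assumption}\label{a2}
$f\in C^1(\mathbb R^3)$ is positive and tends to zero at infinity, and $\nabla f(x)=-\gamma K|x|^{-\gamma-2}x+o(|x|^{-\gamma-1})$ as $|x|\to\infty$, with $K>0$.
\end{assumption}
\begin{assumption}\label{a3}
$f$ is a bounded, Lipschitz and strictly decreasing function of $|x|$.
\end{assumption}

Assumption~\ref{a2} implies Assumption~\ref{a1} and $f(x)\sim K|x|^{-\gamma}$. Neither of these two assumptions requires spherical level sets or excludes local maxima.

Replacing $(t,Y)$ by $(\kappa t,\kappa Y)$ changes $(\kappa,\sigma^2,V,\Omega)$ into $(1,\kappa\sigma^2,V/\kappa,\Omega/\kappa)$. Our statements are invariant under this change, so we take $\kappa=1$.

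\subsection{Control Scheme}

Both schemes use $\psi=0$, so that the attitude noise supplies the probing.

\emph{Scheme 1} needs no knowledge of $f$ or $\sigma$ and never reverses. It sets $v=0$ on $[0,1)$ and
\begin{equation}\label{eq:s1}
v=\frac Vk\cdot\frac{1+\tanh(Y_k-Y_{k-1})}2\quad\text{on }[k,k+1),\quad k\ge1.
\end{equation}

\emph{Scheme 2} is designed for Assumption~\ref{a2}. Let
\begin{equation}\label{eq:beta}
m=2\gamma+1,\qquad \nu=1-\frac\gamma m\in\Big(\frac12,1\Big),\qquad \beta=\frac{\gamma KR}{(2\gamma+3)\sigma^2}.
\end{equation}
Choose a sampling period $\Delta\in(0,1]$ and $t_0\ge1$ with $\beta t_0^{-\gamma/m}\le V\Delta$. The scheme repeats a cycle of two phases. The clock and $Y$ are reset to zero at the start of each phase.
\begin{itemize}
\item \emph{Listen.} Keep $v=0$ until $S=\inf\{t\ge t_0:Y_t\ge Kt^\nu\}$. Take $\ell=S^{1/m}$ as an estimate of the distance.
\item \emph{Move.} Put $b=\beta\ell^{-\gamma}$ and $\bar k=\lceil\ell^{m+1/2}/\Delta\rceil$. Keep $v=0$ on $[0,\Delta)$, and then apply
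\begin{equation}\label{eq:s2}
v=\frac b\Delta\tanh\big(Y_{k\Delta}-Y_{(k-1)\Delta}\big)\quad\text{on }[k\Delta,(k+1)\Delta),\quad 1\le k\le\bar k.
\end{equation}
\end{itemize}

For small $\Delta$, (\ref{eq:s2}) is essentially $b$ times the reading. It is a sampled and saturated form of the speed law of~\cite{Ghods,Lin}, without bias or washout. Intuitively, the center then drifts with velocity $bR\nabla f/3$ and diffuses with covariance $b^2\sigma^2I/3$ per unit time. The diffusion increases the distance at the rate $b^2\sigma^2/(3|x|)$. Since $|\nabla f|\ll1/|x|$, the drift prevails far away only if $R>0$ and $b$ is small. We show next that no controller avoids this competition.

\section{Analysis of the Closed-loop System}\label{sec:closed}

Fix any admissible controller. We first separate what the controller knows from what it does not. Write $Q=A\hat Q$, where
\[
dA=[dB]A-A\,dt,\quad A_0=I,\qquad d\hat Q=\hat Q[\psi]\,dt,\quad\hat Q_0=Q_0 .
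\]
Then $h=Ac$, where $c=\hat Qe_1$ is the heading obtained by dead reckoning. Define a filtered command $p$ and a shifted position $y$ by
\[
\dot p=vc-p,\quad p_0=0,\qquad y=x-Ap .
\]
Both $c$ and $p$ are $\cY_t$-adapted, $|p|\le V$, and
\begin{equation}\label{eq:y}
dy=2Ap\,dt-dB\times Ap .
\end{equation}

Let $\delta=\min\{\gamma,1\}$, $M\ge1$ and $\rho\ge2$. A smooth function $U(y)$ of $r=|y|\ge\rho/2$ is called a \emph{test function} if $g=dU/dr>0$ and $\lambda=\frac13\tr\nabla^2U$ satisfy
\begin{equation}\label{eq:test}
|\nabla^jU|\le Mg\,r^{1-j}\ \ (j=2,3,4),\qquad \Big|\frac{d\lambda}{dr}\Big|\le\frac{M\lambda}r,\qquad \lambda\ge\frac{\rho^\delta g}{M r^{1+\delta}} .
\end{equation}
Put $q=R^2g^2r^{-2-2\gamma}/\lambda$. A time subscript denotes evaluation at $y_t$. For $r_0=|x_0|>\rho$ and $T<\infty$ let $\theta=T\wedge\inf\{t:r_t\le\rho\}$ and
\[
\cD=\E\int_0^\theta\lambda_t|p_t|^2dt,\qquad \cQ=\E\int_0^\theta q_t\,dt,\qquad \cB=g_0+\E g_\theta .
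\]
The term $\cD$ measures the spreading caused by motion, $\cQ$ limits the benefit of the offset sensor, and $\cB$ is a boundary term. The following inequality is proved in Appendix~\ref{app:A}.

\begin{proposition}\label{prop}
Let Assumption~\ref{a1} hold and fix $M$. There are $\Lambda,\eta,\rho_0,C>0$ such that
\begin{equation}\label{eq:main}
\E U_\theta\ge U_0+\eta\cD-\Lambda\cQ-C\cB
\end{equation}
for every $\rho\ge\rho_0$, test function, horizon $T$, initial pose with $r_0>\rho$, and admissible controller. Under Assumption~\ref{a2}, $\Lambda$ may be any number greater than $\gamma^2K^2/(18\sigma^2)$, with $\eta,\rho_0,C$ depending on it.
\end{proposition}

A perturbation of the Newtonian potential turns (\ref{eq:main}) into an impossibility result.

\begin{theorem}\label{th:nec}
Under Assumption~\ref{a1} there is a constant $C$, depending only on $f,\sigma,\kappa,V,\Omega,R,r_*$, such that the following hold for every admissible controller and initial pose.
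\begin{enumerate}
\item If $R=0$, then $\PP(\tau<\infty)\le C/|x_0|$.
\item If $v\ge v_0>0$ at all times, then $\PP(\tau<\infty)\le Cv_0^{-1/\gamma}/|x_0|$. Moreover, $|x_t|\to\infty$ almost surely.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take $U=-r^{-1}+\frac18\rho^\delta r^{-1-\delta}$. On $r\ge\rho/2$ we have
\[
\tfrac12r^{-2}\le g\le r^{-2},\qquad \lambda=\tfrac1{24}\delta(1+\delta)\rho^\delta r^{-3-\delta},
\]
and $U$ is a test function with $M$ depending only on $\delta$.

If $R=0$, then $\cQ=0$. Suppose instead that $v\ge v_0$. Since $|\dot c|\le\Omega$, we have $c_t\cdot c_s\ge1/2$ on $[s,s+a]$, where $a=1/(1+2\Omega)$. Multiply $vc=\dot p+p$ by $(t-s)(s+a-t)c_s$ and integrate by parts over this interval. The Cauchy--Schwarz inequality gives
\[
v_0^2\le C\int_s^{s+1}|p_t|^2dt .
\]
Also $q\le C\rho^{-2\gamma}\lambda$ on $r\ge\rho$, because $\delta\le\gamma$. With the time-shift estimate (\ref{eq:shift}) of Appendix~\ref{app:A}, these bounds yield $\cQ\le C\rho^{-2\gamma}v_0^{-2}(\cD+\cB)$. Hence $\Lambda\cQ\le\eta\cD+\cB$ when $\rho$ is a sufficiently large multiple of $v_0^{-1/\gamma}$.

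In both cases (\ref{eq:main}) now gives
\[
\tfrac78\,\E r_\theta^{-1}\le r_0^{-1}+C\cB\le r_0^{-1}+\frac C\rho\big(r_0^{-1}+\E r_\theta^{-1}\big).
\]
For large $\rho$ this implies $\E r_\theta^{-1}\le2/r_0$. We also take $\rho\ge r_*+V$, so that $\tau\le T$ forces $r_\theta=\rho$. Thus $\PP(\tau\le T)\le2\rho/r_0$, a bound that is trivial if $r_0\le\rho$. Letting $T\to\infty$ proves both probability estimates.

It remains to prove escape. The heading satisfies $dh=(dB+Q\psi\,dt)\times h-h\,dt$, so it is a spherical Brownian motion with bounded drift. Fix $\ell>|x_0|$. By Girsanov's theorem and the Cauchy--Schwarz inequality, the heading stays within $60^\circ$ of its current value for a time $5\ell/v_0$ with a conditional probability that is bounded below. On this event the vehicle moves more than $2\ell$. It therefore reaches $|x|=\ell$ almost surely. Conditionally on the past at that time, the remaining control is admissible, so the probability of a later visit to $|x|\le r_*$ is $O(1/\ell)$. Since $\ell$ and $r_*$ are arbitrary, $|x_t|\to\infty$ almost surely.
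\end{IEEEproof}

The converse is proved in Appendix~\ref{app:B}.

\begin{theorem}\label{th:suf}
Let Assumption~\ref{a3} hold and $R>0$. Under Scheme 1, $x_t\to0$ and $v_t\to0$ almost surely from every initial pose.
\end{theorem}

Combining the two theorems gives the following criterion.

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1} and~\ref{a3} hold, and restrict the forward velocity to $[v_0,V]$, where $0\le v_0\le V$. The target can be reached almost surely from every initial pose if and only if $v_0=0$ and $R>0$.
\end{corollary}

\begin{remark}
The obstruction is absent in the plane. Let $v=V$ and let the heading angle be a standard Brownian motion. Sample the position each time the angle has changed by $\pm2\pi$. This gives a random walk of finite variance, whose mean is zero because $x+2Vh$ is a martingale. Such a planar walk returns to every neighborhood of its starting point infinitely often~\cite{Chung}. After each return the target is hit during the next step with probability bounded below. Thus a planar vehicle of constant speed arrives almost surely without using its sensor.
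\end{remark}

\section{Parameter Selection and Minimal Search Time}\label{sec:time}

We now explain the gain in (\ref{eq:beta}) and show that it is asymptotically optimal. Appendix~\ref{app:C} shows that, during a moving phase at a large distance $r$ and for small $\Delta$, the mean rate of change of $|x|^{m+1}/(m+1)$ is close to
\begin{equation}\label{eq:rate}
-\tfrac13\,bR\gamma K r^{\gamma}+\tfrac16\,b^2\sigma^2(2\gamma+3)r^{2\gamma}.
\end{equation}
This is minimized by $b=\beta r^{-\gamma}$, so the gain should be proportional to the signal level. The minimum is $-c_*$, where
\[
c_*=\frac{(\gamma KR)^2}{6(2\gamma+3)\sigma^2}.
\]
The resulting time is $|x_0|^{m+1}/((m+1)c_*)$, and no controller improves on it to leading order.

\begin{theorem}\label{th:time}
Let Assumption~\ref{a2} hold and $R>0$. As $|x_0|\to\infty$, uniformly in the initial attitude, the infimum over all admissible controllers satisfies
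\begin{equation}\label{eq:time}
\inf\E\tau=(1+o(1))\,\frac{3(2\gamma+3)}{\gamma+1}\,\frac{\sigma^2}{R^2|\nabla f(x_0)|^2}.
\end{equation}
For every $\varepsilon>0$ one can choose $\Delta$ and $t_0$ so that Scheme 2 is within a factor $1+\varepsilon$ of the infimum for all sufficiently large $|x_0|$.
\end{theorem}

\begin{IEEEproof}
The right side of (\ref{eq:time}) is asymptotic to $r_0^{m+1}/((m+1)c_*)$. The upper bound is proved in Appendix~\ref{app:C}. For the lower bound fix $\Lambda>\gamma^2K^2/(18\sigma^2)$. For $\ell>0$ define $U$ by $U(\rho)=0$ and
\[
g=\frac{r^m}{1+z},\qquad z=(r/\ell)^{m+3/2}.
\]
Both $U$ and $g$ are bounded, and
\[
3\lambda=\frac gr\cdot\frac{m+2+z/2}{1+z}\ge\frac g{2r},\qquad q=\frac{3R^2}{m+2+z/2}\le\frac{3R^2}{2\gamma+3}.
\]
Because $r\,dz/dr=(m+3/2)z$, the conditions (\ref{eq:test}) hold with $M$ depending only on $\gamma$. Fix $\rho\ge\max\{\rho_0,r_*+V\}$, so that $\theta\le\tau$, and suppose that $\E\tau<\infty$. Let $T\to\infty$ in (\ref{eq:main}), using bounded convergence, and then let $\ell\to\infty$. We obtain
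\[
\frac{r_0^{m+1}-\rho^{m+1}}{m+1}\le\frac{3\Lambda R^2}{2\gamma+3}\,\E\tau+C(r_0^m+\rho^m).
\]
As $\Lambda$ decreases to $\gamma^2K^2/(18\sigma^2)$, the coefficient of $\E\tau$ decreases to $c_*$. This proves the lower bound.
\end{IEEEproof}

\begin{remark}
The leading term in (\ref{eq:time}) does not depend on $V$, $\Omega$, $r_*$ or $\kappa>0$. Faster actuators and better steering therefore give no first-order gain, while doubling the sensor offset divides the time by four. The distance at which the asymptotics become accurate does depend on these parameters. Scheme 2 uses reverse motion and the values of $K,\gamma,\sigma,R$, and we do not claim the same constant without them.
\end{remark}

\section{Examples}\label{sec:examples}

For an acoustic source, Lin et al.~\cite{Lin} use a transformed reading that equals, up to an additive constant,
\[
f(x)=1-\exp\big(-1/(4\pi|x|^2)\big).
\]
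This field satisfies all three assumptions with $\gamma=2$ and $K=1/(4\pi)$. In the model (\ref{eq:x})--(\ref{eq:Y}), a vehicle of constant forward velocity $V_c$ arrives with probability $O(V_c^{-1/2}/|x_0|)$ and eventually leaves for good, however it is steered. With velocity regulation and $R>0$, the minimal expected time is asymptotic to
\[
\frac{7\sigma^2}{R^2|\nabla f(x_0)|^2}\sim\frac{28\pi^2\sigma^2}{R^2}\,|x_0|^6 .
\]

For the regularized diffusion field $f(x)=K(1+|x|^2)^{-1/2}$ we have $\gamma=1$. The arrival probability at constant forward velocity is $O(1/(V_c|x_0|))$, and the minimal expected time with regulation is asymptotic to $15\sigma^2|x_0|^4/(2K^2R^2)$.

\section{Conclusion}

Under white sensor noise and isotropic attitude noise, velocity regulation and a sensor offset are together necessary and sufficient for almost sure 3-D source seeking in the radial fields of Corollary~\ref{cor}. For power-law tails, a gain-scheduled proportional speed law approaches the minimal expected time over all causal controllers. These results do not contradict noise-free convergence theorems, and they give no estimate of the time needed to escape. Translational disturbances, anisotropic attitude noise and vehicles with an attitude reference are not covered.

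\appendices

\section{Proof of Proposition~\ref{prop}}\label{app:A}

Constants $C$ depend only on $M$ and the model data. We write $\E_s=\E[\,\cdot\,|\cF_s]$ and $\Pi(s,l)=\E_s\int_s^{s+l}|p_u|^2du$. Matrices are paired by the Frobenius product.

\subsection{Preliminary Estimates}

From (\ref{eq:test}) and $r\ge1$,
\begin{equation}\label{eq:weights}
\lambda\le Cg/r,\qquad g\,(r^{-2}+r^{-1-\gamma})\le C\rho^{-\delta}\lambda,\qquad Rg\,r^{-1-\gamma}=\sqrt{\lambda q}.
\end{equation}
The logarithmic derivatives of $g$ and $\lambda$ are bounded by $M/r$. Their values at two radii $r,r'\ge\rho/2$ therefore differ by a factor of at most $(1+2|r-r'|/\rho)^M$. Also $|y_u-y_s|\le V(u-s+2)$ for $u\ge s$. Compare $\lambda_s$ with $\lambda_{s+a}$ when $s+a\le\theta$, and with $\lambda_\theta$ otherwise. This gives, for $a\ge0$,
\begin{equation}\label{eq:shift}
\E\int_0^\theta\lambda_s|p_{s+a}|^2ds\le\Big(1+\frac{C(1+a)}\rho\Big)^M\cD+C(1+a)^C\cB .
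\end{equation}

Fix $s$ and put $\cG_u=\cF_s\vee\cY_u$. We use the filtering equation of Fujisaki, Kallianpur and Kunita~\cite{FKK}, \cite[Thm.~8.1]{LS}, conditionally on $\cF_s$. It states that if $J$ is bounded and $Z$ is a bounded continuous martingale with $\langle Z,W\rangle=0$, then $\hat Z_u=\E[Z_u|\cG_u]$ satisfies
\[
d\hat Z_u=\sigma^{-1}\Cov(Z_u,J_u|\cG_u)\,d\bar W_u
\]
for a $\cG_u$-Brownian motion $\bar W$. Our $J$ is bounded by Assumption~\ref{a1}. For a bounded stochastic integral $Z$ with respect to $B$, with $Z_s=0$, it follows that
\begin{equation}\label{eq:fkk}
\E_s|\hat Z_{s+l}|^2=\sigma^{-2}\int_s^{s+l}\E_s\big|\Cov(Z_u,J_u|\cG_u)\big|^2du .
\end{equation}
The covariance is unchanged when $f(y_s)$ is subtracted from $J_u$. For $s\le u\le s+l$, Assumption~\ref{a1} and (\ref{eq:y}) give
\begin{gather}
|J_u-f(y_s)|\le C(1+l)^Cr_s^{-1-\gamma}\big(R+|x_u-y_s|\big),\notag\\
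\E_s\int_s^{s+l}|x_u-y_s|^2du\le C(1+l)^2\,\Pi(s,l).\label{eq:disp}
\end{gather}
Hence, if $|Z|\le z$ with $z$ measurable for $\cF_s$,
\begin{equation}\label{eq:crude}
\big(\E_s|\hat Z_{s+l}|^2\big)^{1/2}\le C(1+l)^Cz\,r_s^{-1-\gamma}\big(R+\Pi(s,l)^{1/2}\big).
\end{equation}
As a consequence, any command is nearly uncorrelated with the earlier attitude noise.

\begin{lemma}\label{lem}
Let $\mu\in\{1,3\}$. Let $N$ be a stochastic integral with respect to $B$, stopped at $\theta$, such that $|\int_s^ue^{\mu(t-s)}dN_t|\le g_s$ whenever $s<\theta$ and $s\le u\le s+1$. Let $a,L\ge0$, and let $w_t$ be $\cY_{t+a}$-measurable with $|w_t|\le|p_t|$. Then for $0<\alpha\le1$,
\[
\int_L^\infty\Big|\E\Big[w_t\cdot\int_0^{t-L}e^{-\mu(t-u)}dN_u\Big]\Big|dt
\le C(1+a)^Ce^{-L/2}\Big[(\alpha+\rho^{-\delta})\cD+\frac\cQ\alpha+\cB\Big].
\]
\end{lemma}

\begin{IEEEproof}
Cut the inner integral into blocks $[s,s+1]$, where $t-s=L+k$ and $k\ge1$. For each $k$ the block is truncated at time zero for a set of $t$ of length one. The truncated blocks therefore contribute at most $Ce^{-L}g_0$ in total.

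A full block contributes $e^{-\mu(L+k)}\E[w_t\cdot Z_{s+1}]$, where $Z_u=\int_s^{u\wedge(s+1)}e^{\mu(u'-s)}dN_{u'}$. With $l=L+k+a$ we have $\E_s[w_t\cdot Z_{s+1}]=\E_s[w_t\cdot\hat Z_{s+l}]$. By (\ref{eq:crude}), (\ref{eq:weights}) and the inequalities of Cauchy--Schwarz and Young, its modulus is at most
\[
C(1+l)^C\mathbf 1_{\{s<\theta\}}\Big[(\alpha+\rho^{-\delta})\lambda_s\big(\E_s|p_{s+L+k}|^2+\Pi(s,l)\big)+q_s/\alpha\Big].
\]
Take expectations, integrate over $s$ using (\ref{eq:shift}), and sum over $k$.
\end{IEEEproof}

\subsection{Averaging over the Attitude}

Let $H=\nabla^2U-\lambda I$, which is traceless, and put $X=A^T\nabla U(y)$ and $\Xi=A^TH(y)A$. We apply It\^o's formula with (\ref{eq:y}) and the identity $\sum_i(e_i\times a)(e_i\times b)^T=(a\cdot b)I-ba^T$. Up to time $\theta$ this gives
\begin{align}
\E U_\theta-U_0&=\cD+\E\int_0^\theta\big(2X\cdot p-\tfrac12p^T\Xi p\big)dt,\label{eq:ito}\\
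dX&=(-X+3\,\Xi p+\phi)\,dt+dN,&|\phi|&\le Cgr^{-2}|p|^2,\label{eq:X}\\
d\Xi&=(-3\,\Xi+\Phi)\,dt+dN',&|\Phi|&\le Cgr^{-2}|p|.\label{eq:Xi}
\end{align}
In (\ref{eq:X}), the drift of $y$ contributes $2(\Xi+\lambda I)p$ and the covariation of $y$ with $A$ contributes $(\Xi-2\lambda I)p$, so $\lambda$ cancels. The remainders $\phi$ and $\Phi$ contain the third and fourth derivatives of $U$.

The processes $N$ and $N'$ are stochastic integrals with respect to $B$, which we stop at $\theta$. Solving (\ref{eq:X}) and (\ref{eq:Xi}) for them, and using $|X|=g$ and $|\Xi|\le Cg/r$, shows that $N/C$ and $\rho N'/C$ satisfy the hypothesis of Lemma~\ref{lem}, with $\mu=1$ and $\mu=3$ respectively.

Suppose that $dF=(-\mu F+\varphi)dt+dN$ on $[0,\theta]$, and continue $F$ by $e^{-\mu(t-\theta)}F_\theta$ afterwards. For any bounded $w$, variation of constants gives the pathwise identity
\begin{equation}\label{eq:voc}
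\int_0^\theta F_t\cdot w_t\,dt=\int_0^\theta\!\!\int_0^\infty e^{-\mu a}\varphi_s\cdot w_{s+a}\,da\,ds+\int_0^\infty w_t\cdot\!\int_0^te^{-\mu(t-u)}dN_u\,dt+O(|F_0|+|F_\theta|).
\end{equation}
Apply it first to $\Xi$, with $w_t=p_{t+a}p_t^T$ for a fixed $a\ge0$. The $\Phi$ term is bounded by (\ref{eq:weights}) and (\ref{eq:shift}), and the martingale term by Lemma~\ref{lem} with $L=0$ and $\alpha=1$. We find
\begin{equation}\label{eq:second}
\Big|\E\int_0^\theta p_{t+a}^T\Xi_tp_t\,dt\Big|\le C(1+a)^C\big[\rho^{-\delta}(\cD+\cQ)+\cB\big].
\end{equation}
Next apply (\ref{eq:voc}) to $X$, with $w=p$. The term $3\,\Xi p$ is bounded by integrating (\ref{eq:second}) against $e^{-a}da$, and $\phi$ contributes $O(\rho^{-\delta}\cD)$. Substitution into (\ref{eq:ito}) yields
\begin{equation}\label{eq:reduced}
\E U_\theta-U_0=\cD+2\cS+O\big(\rho^{-\delta}(\cD+\cQ)+\cB\big),\qquad
\cS=\int_0^\infty\E\Big[p_t\cdot\int_0^te^{-(t-u)}dN_u\Big]dt .
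\end{equation}
Bound $\cS$ by Lemma~\ref{lem} with $L=0$. Choosing $\alpha$ small and then $\rho_0$ large proves (\ref{eq:main}) with $\eta=1/2$ and some $\Lambda$.

\subsection{The Sharp Constant}

Let Assumption~\ref{a2} hold and fix $L\ge1$. Below, $o(1)$ refers to $\rho\to\infty$ with $L$ fixed and is uniform in all other variables. By Lemma~\ref{lem}, the part of $\cS$ with $u\le t-L$ is at most $Ce^{-L/2}(\cD+\cQ+\cB)$ in modulus. The times $t<L$ contribute at most $C_L\cB$.

For the remaining part write $t=s+L$. Only $s<\theta$ contributes. If $\rho\ge2V(L+2)$, then $r_u\ge\rho/2$ throughout $[s,t]$, so we may use the unstopped martingale of (\ref{eq:X}) on this window. This changes the integrand only when $s<\theta<s+L$, at a total cost of at most $C_L\cB$.

Put $Z_u=\int_s^ue^{-(t-u')}dN_{u'}$, $n_u=A_u^Ty_s/r_s$ and $G=\gamma Kr_s^{-1-\gamma}$. By (\ref{eq:X}) and Assumption~\ref{a2},
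\begin{align*}
Z_u&=g_s\big(e^{-(t-u)}n_u-e^{-L}n_s+o(1)\big),\\
J_u-f(y_s)&=-GR\big(n_u\cdot c_u+o(1)\big)+O\big(G|x_u-y_s|\big).
\end{align*}
Since $c_u$ is a $\cG_u$-measurable unit vector,
\[
|\Cov(Z_u,J_u|\cG_u)|\le g_sGR\Big(e^{-(t-u)}\big\|\E[n_un_u^T|\cG_u]\big\|+o(1)\Big)+C_Lg_sG\,\E\big[|x_u-y_s|\,\big|\,\cG_u\big],
\]
where $\|\cdot\|$ is the operator norm. The computation behind (\ref{eq:Xi}), with a constant traceless matrix in place of $H$, shows that $e^{3(u-s)}(n_un_u^T-I/3)$ is a bounded martingale on $[s,t]$ driven by $B$. Applying (\ref{eq:crude}) to its increment gives
\[
\Big(\E_s\big\|\E[n_un_u^T|\cG_u]\big\|^2\Big)^{1/2}\le\tfrac13+e^{-3(u-s)}+o(1).
\]
Insert these bounds into (\ref{eq:fkk}). Minkowski's inequality, (\ref{eq:weights}), (\ref{eq:disp}) and $\int_s^te^{-2(t-u)}du\le1/2$ give
\[
\big(\E_s|\hat Z_t|^2\big)^{1/2}\le\frac{\gamma K}\sigma\Big(\frac1{\sqrt{18}}+e^{-L}+o(1)\Big)\sqrt{\lambda_sq_s}+o(1)\,\lambda_s\Pi(s,L)^{1/2}.
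\]
Now $\E_s[p_t\cdot Z_t]=\E_s[p_t\cdot\hat Z_t]$. Choose $\eta>0$ with $(1-2\eta)\Lambda>\gamma^2K^2/(18\sigma^2)$. Use the Cauchy--Schwarz inequality, then $2ab\le(1-2\eta)a^2+b^2/(1-2\eta)$, and integrate over $s$ with (\ref{eq:shift}). The result is
\[
2|\cS|\le\big(1-2\eta+Ce^{-L/2}+o(1)\big)\cD+\Big(\frac{\gamma^2K^2}{18\sigma^2(1-2\eta)}+Ce^{-L/2}+o(1)\Big)\cQ+C_L\cB ,
\]
where the constants may depend on $\eta$. Taking $L$ large and then $\rho_0$ large in (\ref{eq:reduced}) completes the proof.

\section{Proof of Theorem~\ref{th:suf}}\label{app:B}

\subsection{Two Estimates for Sampled Speed Laws}

When $\psi=0$, the heading is a Brownian motion on the sphere, independent of $W$. Its law at time $t$ is within $Ce^{-t}$ of the uniform law in total variation, and in stationarity $\E h_th_s^T=e^{-|t-s|}I/3$. For a sampling period $\Delta$ put
\[
\zeta_k=Y_{k\Delta}-Y_{(k-1)\Delta},\qquad\bar h_k=\frac1\Delta\int_{k\Delta}^{(k+1)\Delta}h_t\,dt .
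\]
For a bounded Lipschitz function $\chi$ define, with a stationary heading,
\[
\Gamma(x)=\E\Big[\chi\Big(\sigma W_\Delta+\int_{-\Delta}^0f(x+Rh_t)\,dt\Big)\bar h_0\Big].
\]
For an integer lag $L\ge1$ let $\E'_k$ denote conditioning on $\cF_{(k-L)^+\Delta}$. Suppose that $k>L$ and $|v|\le\bar v$ on $[(k-L)\Delta,k\Delta]$. Freezing the center at the start of this interval gives
\begin{equation}\label{eq:freeze}
\E'_k[\chi(\zeta_k)\bar h_k]=\Gamma(x_{(k-L)\Delta})+O\big(e^{-L\Delta}+L\bar v\,\mathrm{Lip}\big),
\end{equation}
where Lip is the Lipschitz constant of $f$ within distance $R+\bar vL\Delta$ of the frozen center.

Next suppose that $\xi_k$ is $\cF_{(k+1)\Delta}$-measurable, $|\xi_k|\le a$ and $\E'_k\xi_k=0$. Along each residue class modulo $L+1$ the $\xi_k$ are martingale differences. For any $\bar k$ consecutive indices and $j\ge2$, Burkholder's inequality therefore gives
\begin{equation}\label{eq:max}
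\Big\|\max_n\Big|\sum_{k\le n}\xi_k\Big|\Big\|_{L^j}\le C_j\,aL\sqrt{\bar k}.
\end{equation}

\subsection{Convergence of Scheme 1}

Take $\Delta=1$ and $\chi=(1+\tanh)/2$. The field $\Gamma$ is bounded and Lipschitz, and by symmetry $\Gamma(x)$ is parallel to $x$. We claim that $x\cdot\Gamma(x)<0$ for $x\ne0$.

Let $\Psi(h_0)$ be the conditional mean, given $h_0$, of the $\chi$ factor in $\Gamma$. By the Markov property, $x\cdot\Gamma(x)=(1-e^{-1})\E[(x\cdot h_0)\Psi(h_0)]$. By reversibility, the past heading is a spherical Brownian motion started at $h_0$. Let $x\cdot h_0<0$, and let $h_0'$ be the mirror image of $h_0$ in the plane $x^\perp$. Couple the two pasts by reflection until they reach this plane, and let them agree afterwards. Then $|x+Rh_t|\le|x+Rh'_t|$, with strict inequality until they meet, since $R>0$. Thus $\Psi(h_0)>\Psi(h'_0)$, which proves the claim.

For $2^i\le k<2^{i+1}$ with $i\ge2$, use the lag $L=i$. By (\ref{eq:freeze}), $\E'_k[\chi(\zeta_k)\bar h_k]=\Gamma(x_k)+O(i2^{-i})$. By (\ref{eq:max}), the largest partial sum of the centered steps in this block has $L^2$ norm $O(i2^{-i/2})$, which is summable in $i$. Hence
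\[
x_{k+1}=x_k+\frac Vk\Gamma(x_k)+\epsilon_k,
\]
where $\sum\epsilon_k$ converges almost surely.

Put $z_k=x_k+\sum_{j\ge k}\epsilon_j$. Then $z_k-x_k\to0$ and $z_{k+1}=z_k+(V/k)\Gamma(x_k)$. Fix $a>0$. Since $\Gamma(x_k)$ points opposite to $x_k$, for large $k$ the inequality $|z_k|\ge a$ implies
\[
|z_{k+1}|\le|z_k|-\frac V{2k}|\Gamma(x_k)| .
\]
So $z_k$ is bounded. It enters the ball of radius $a$ infinitely often, because $\sum1/k=\infty$ and $|\Gamma|$ is bounded below on compact sets that avoid the origin. The steps tend to zero, so $\limsup|z_k|\le a$. Therefore $x_t\to0$, and $v_t\to0$ by (\ref{eq:s1}).

\section{Expected Time of Scheme 2}\label{app:C}

Let $U(x)=|x|^{m+1}/(m+1)$ and fix $\eta\in(0,1/2)$. Consider a cycle that starts at $x$ with any heading, lasts a time $\Theta$ and ends at $x'$. In this appendix $r=|x|$, and limits are taken as $r\to\infty$.

\subsection{The Moving Phase}

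Condition on the listening phase and suppose that $r/2\le\ell\le2r$. Then $b$ is of order $r^{-\gamma}$ and $T=\bar k\Delta$ is of order $r^{m+1/2}$. The displacement is $D=\sum_kD_k$, with $D_k=b\tanh(\zeta_k)\bar h_k$. Define
\[
a_1=\E[\tanh'(\sigma W_\Delta)]\Big(\frac{1-e^{-\Delta}}\Delta\Big)^2,\qquad a_2=\frac{\E\tanh^2(\sigma W_\Delta)}{\sigma^2\Delta}\,\E|\bar h_0|^2 .
\]
Both tend to one as $\Delta\to0$. Take $\chi=\tanh$ and expand it about $\sigma W_\Delta+\Delta f(x)$. The zeroth-order term vanishes because $\E\bar h_0=0$, and Assumption~\ref{a2} gives
\[
\Gamma(x)=\tfrac13a_1\Delta R\,\nabla f(x)+o(r^{-1-\gamma}).
\]

Use the lag $L=\lceil\log^2r\rceil$, and let $I_k$ be the indicator of $|x_{(k-L)^+\Delta}-x|\le2r^{4/5}$. For $k>L$ and $I_k=1$, (\ref{eq:freeze}) gives $\E'_kD_k=b\,(\Gamma(x)+o(r^{-1-\gamma}))$. The first $L$ steps have total length $o(1)$. Hence $\sum_kI_k|\E'_kD_k|=O(r^{1/2})$.

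By (\ref{eq:max}), the largest partial sum of $D_k-\E'_kD_k$ has $L^j$ norm $O(r^{3/4}\log^2r)$ for every $j$. It is thus at most $r^{4/5}$ outside an event whose probability decays faster than any power of $r$. Outside that event, induction on $k$ shows that every $I_k$ equals one and $|D|\le2r^{4/5}$. The exceptional event is negligible in all moments, because $|D|\le\bar kb$. It follows that
\begin{equation}\label{eq:mean}
\E D=\tfrac13a_1TbR\,\nabla f(x)+o(r^{1/2}).
\end{equation}

For the second moment let $D_k^\circ=b\tanh(\sigma W_{k\Delta}-\sigma W_{(k-1)\Delta})\bar h_k$. Given the heading, these terms are independent and centered, and $\E'_kD_k^\circ=0$. Also $I_k|D_k-D^\circ_k|\le Cbr^{-\gamma}$. Applying (\ref{eq:max}) to $I_k(D_k-D_k^\circ-\E'_kD_k)$ shows that $\|D-\sum_kD^\circ_k\|_{L^2}=o(r^{3/4})$. Therefore
\begin{equation}\label{eq:cov}
\E DD^T=\tfrac13a_2Tb^2\sigma^2I+o(r^{3/2}).
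\end{equation}

The third-order Taylor remainder of $U$ has mean $O(r^{m-2+12/5})=o(T)$. So (\ref{eq:mean}) and (\ref{eq:cov}) give
\[
\E U(x+D)-U(x)=T\Big[-\tfrac13a_1bR\gamma Kr^\gamma+\tfrac16a_2b^2\sigma^2(2\gamma+3)r^{2\gamma}+o(1)\Big],
\]
which justifies (\ref{eq:rate}). Fix $\Delta$ and $\varepsilon_1\in(0,1/2)$ so small that, for large $r$, the bracket is at most $-(1-\eta)c_*$ whenever $|\ell/r-1|\le\varepsilon_1$. We call such an estimate $\ell$ good.

\subsection{The Listening Phase}

While the vehicle listens, $J=Kr^{-\gamma}(1+o(1))$ uniformly, so
\[
\int_0^tJ\,du=Kt^\nu\,(t^{1/m}/r)^\gamma\,(1+o(1)).
\]
We have $Y_S\ge KS^\nu$, with equality if $S>t_0$. For large $r$, a bad estimate therefore forces $|W_S|\ge c_1S^\nu$, where $c_1>0$ is independent of $r$ and $t_0$. In that case
\[
S\le S_*:=\sup\{t:|W_t|\ge c_1t^\nu\}.
\]
All moments of $S_*$ are finite because $\nu>1/2$. Enlarge $t_0$ so that $\PP(S_*\ge t_0)\le1/2$. Then the estimate is good with probability at least $1/2$.

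After a bad estimate, the duration and the displacement of the cycle are bounded by a polynomial in $S_*$. Bad estimates thus contribute $O(r^m)$ to $\E[|U(x')-U(x)|+\Theta]$. After a good estimate, $\Theta=T+O(r^m)$. Since $T$ is of order $r^{m+1/2}$, there is $r_1$ such that
\begin{equation}\label{eq:foster}
\E\big[U(x')-U(x)+(1-2\eta)c_*\Theta\big]\le0\qquad\text{for }|x|>r_1 .
\end{equation}

\subsection{Arrival at the Target}

For $|x|\le r_1$, the reading $J$ has a positive lower bound during listening. Since $\nu<1$, all moments of $S$ are bounded uniformly in the pose. The left side of (\ref{eq:foster}) is then at most a constant $C$.

Such a cycle also hits the target with probability at least some $\pi_0>0$. To see this, suppose first that $Y/\sigma$ is a Brownian motion independent of $h$, and fix a large $t_1>t_0$. With positive probability, $S\in[t_1,2t_1]$ and all samples in (\ref{eq:s2}) exceed one. The vehicle then moves forward along a path longer than $r_1$, and the cycle ends before a deterministic time $t_2$. Independently, and with a probability bounded below uniformly in the pose, the heading stays within $r_*/r_1$ of $-x/|x|$ during $[1,t_2]$. On both events together, the vehicle is in the target after traveling the distance $|x|$. Since $f$ is bounded, Girsanov's theorem on $[0,t_2]$ and the Cauchy--Schwarz inequality give a positive lower bound under the true law as well.

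Consequently, the expected number of cycles that start in $|x|\le r_1$ before $\tau$ is at most $1/\pi_0$. Sum the bounds over all cycles that start before $\tau$, and use $U\ge0$ and monotone convergence. We obtain
\[
(1-2\eta)c_*\,\E\tau\le\frac{|x_0|^{m+1}}{m+1}+\frac C{\pi_0}.
\]
Since $\eta$ is arbitrary, this proves the upper bound in Theorem~\ref{th:time} and the assertion about Scheme 2.

\end{document}
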